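# A SINGLE-THRESHOLD PROOF OF THE CORRECTED GUARANTEE FOR OBLIQUE THRESHOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sorted Oblique Thresholding estimates the support of a sparse vector of length $p$ from $n$ noisy measurements. Chi and Calderbank stated a coherence condition under which it succeeds in white Gaussian noise with probability at least $1-(\pi p)^{-1}$. We show that the statement is false as printed. Its factor $\sqrt{\log p}$ must be replaced by the $\sqrt{2\log p}$ that appears in their proof, and no smaller constant works for all sizes. We prove the corrected statement for circular complex noise and all $n$ and $p$. When $n<p$ or $p\ge86$, the proof consists of one threshold and one union bound. The remaining sizes need a longer elementary calculation.

***Index Terms***— thresholding, support recovery, coherence, union bound

## 1. INTRODUCTION

Thresholding locates the nonzero entries of a sparse signal by correlating the measurements with a set of vectors and keeping the largest outputs. Choosing these vectors to differ from the columns of the sensing matrix can reduce interference [1]. The main performance guarantee of Chi and Calderbank [2, Theorem 1] quantifies what this choice costs in Gaussian noise.

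That guarantee needs two repairs. First, a factor $\sqrt2$ is lost between the proof and the statement, and the statement is false without it. Second, the proof imports a bound on the largest noise output from [3, Proposition 5]. That bound combines Šidák's inequality [4] with the value $\pi^{-1}e^{-b^2}$ for a Gaussian tail that in fact equals $e^{-b^2}$. With these slips removed, the argument in [2] gives success probability $1-p^{-1}$ only.

We restore the $\sqrt2$ and obtain the full probability $1-(\pi p)^{-1}$ by comparing each output with one fixed threshold. Off the support, noise in any complex direction may push an output across it. On the support, only one real component of the noise needs to be controlled. Placing the threshold off center turns this difference into the factor $\pi$.

The closest earlier proofs are those of Ben-Haim et al. [5, Theorem 4] for real noise and Masoumi et al. [6] for matching pursuit in complex noise. Like [2], both control all noise outputs jointly through Šidák's inequality, whereas our short proof uses only the law of a single Gaussian variable. The interference estimate is the standard one from these papers. Balancing misses against false alarms is classical in radar [7], and bounding failure by the expected number of misclassified indices is standard in variable selection [8]. Our contribution is the choice of threshold, the treatment of small sizes, and the counterexamples.

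Section 2 fixes the model, and Section 3 contains the proofs. Section 4 shows that the correction is necessary, and Section 5 summarizes.

## 2. FRAMEWORK

Let $X,Y\in\mathbb C^{n\times p}$ have unit-norm columns, and let $\beta\in\mathbb C^p$ have support $\Pi$ of size $k$, where $1\le k<p$. We observe
$$z=X\beta+\eta,\qquad \eta\sim\mathcal{CN}(0,\sigma^2I),\quad\sigma>0.\tag{1}$$
This is the noise model of [3], on which [2] relies. Sorted Oblique Thresholding (SObT) forms $f=Y^Hz$ and returns the indices of the $k$ largest $|f_i|$. Let $P_e$ be the probability that it does not return $\Pi$.

Write $G=Y^HX=[g_{ij}]$ and
$$\alpha=\min_i|g_{ii}|,\qquad \mu=\max_{i\ne j}|g_{ij}|,\qquad \beta_{\min}=\min_{i\in\Pi}|\beta_i|,$$
and assume $\alpha>0$.

A variable $w\sim\mathcal{CN}(0,1)$ has the rotation-invariant density $\pi^{-1}e^{-|w|^2}$. Hence, for $a,b>0$,
$$\Pr(|w|\ge b)=e^{-b^2},\qquad T(a):=\Pr(\operatorname{Re}w\ge a)=\int_a^\infty\frac{e^{-u^2}}{\sqrt\pi}\,du\le\frac{e^{-a^2}}{2\sqrt\pi\,a},\tag{2}$$
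where the inequality comes from inserting $u/a\ge1$ in the integral.

## 3. SINGLE-THRESHOLD ANALYSIS

The following is [2, Theorem 1] with $\sqrt{2\log p}$ in place of $\sqrt{\log p}$.

**Theorem 1.** *In the model* (1), *$P_e\le(\pi p)^{-1}$ whenever*
$$\beta_{\min}\ge\frac{2\mu}{\alpha}\|\beta\|_1+\frac{2\sigma\sqrt{2\log p}}{\alpha}.\tag{3}$$

*Proof (for $n<p$ or $p\ge86$):* Scale so that $\sigma=1$, and put $\tau=\sqrt{2\log p}$, $M=\mu\|\beta\|_1$ and $m=G\beta$. Then $f_i=m_i+w_i$ with $w_i\sim\mathcal{CN}(0,1)$. For $j\notin\Pi$ and $i\in\Pi$, the triangle inequality and (3) give
$$|m_j|\le M,\qquad |m_i|\ge(\alpha+\mu)|\beta_i|-M\ge M+2\tau(1+\mu/\alpha).\tag{4}$$
Define $a,b>0$ by
$$a^2=\tau^2-\log\pi+4\tau^2\mu/\alpha,\qquad b^2=\tau^2+\log\pi.$$
Then $a+b\le\sqrt{2(a^2+b^2)}\le2\tau(1+\mu/\alpha)$.

SObT succeeds if the threshold $t=M+b$ lies strictly below $|f_i|$ on $\Pi$ and strictly above $|f_j|$ off $\Pi$. By (4), a violation at $j\notin\Pi$ requires $|w_j|\ge b$. A violation at $i\in\Pi$ requires the component of $w_i$ in the direction $-m_i$ to be at least $a$. Therefore
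$$P_e\le k\,T(a)+(p-k)e^{-b^2}.\tag{5}$$
Now $e^{-b^2}=(\pi p^2)^{-1}$. By (2) we also have $T(a)\le(\pi p^2)^{-1}$, which finishes the proof, provided
$$a\,p^{8\mu/\alpha}\ge\pi^{3/2}/2=2.784\ldots\tag{6}$$

Since $a^2\ge\log(p^2/\pi)$, (6) holds for every $p\ge86$. If $n<p\le85$, then $Gv=0$ for some $v\ne0$, and the row at which $|v_i|$ is largest gives $\alpha\le p\mu$. The left side of (6) is then at least $a\,p^{8/p}$. This exceeds $0.49\cdot7$ for $p\le9$, and $1.86\cdot1.5=2.79$ for $10\le p\le85$. $\square$

This covers every underdetermined system. The remaining sizes, $p\le\min(n,85)$, are settled in Sections 3.1 and 3.2.

For completeness we also prove the second theorem of [2], with the conjugate transpose that complex diagonals require. The projection argument is known (see, e.g., [9]), and we claim no novelty for it.

**Theorem 2** (Generalized Welch bound [2])**.** *Let $g$ be the diagonal of $G$ and $J$ the $p\times p$ all-ones matrix. Then*
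$$\mu^2\ge\frac1{p(p-1)}\,g^H\Big(\frac Jn-I\Big)g.$$

*Proof:* Let $P$ be the orthogonal projector onto the range of $G$, so that $\|P\|_F^2=\operatorname{rank}G\le n$. By the Cauchy–Schwarz inequality,
$$g^HJg=|\operatorname{tr}(PG)|^2\le n\|G\|_F^2\le n\big(g^Hg+p(p-1)\mu^2\big).\qquad\square$$

**Discussions:** The derivation of (5) also allows $a=b=\tau$. This gives $P_e\le p^{-1}$ for all $n$ and $p$ with no numerical check, which is everything the repaired argument of [2] yields. The next two subsections serve only to gain the factor $\pi$ when $p\le\min(n,85)$. They are longer than the argument in [2], and we do not claim them as a simplification. Both keep the notation of the proof of Theorem 1 and use only $|m_j|\le M$ and $|m_i|\ge M+2\tau$.

### 3.1. Proof of Theorem 1 for $6\le p\le85$

Take any $a,b>0$ with $a+b=2\tau$, and let $t=M+b$. We sharpen the two tails in (5) to
$$\Pr(|f_i|\le t)\le T(a)\sqrt{\frac{M+b}{M+2\tau}},\qquad i\in\Pi,\tag{7}$$
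$$\Pr(|f_j|\ge t)\le e^{-b^2}\,\frac{1+e^{-2Mb}}2,\qquad j\notin\Pi.\tag{8}$$
These are elementary bounds on the Marcum $Q$-function, of which many are known [10]. To prove them, rotate the output so that its mean is nonnegative, and let $\xi,\zeta$ be the real and imaginary parts of its noise.

For (7), the event forces $m_i+\xi\le\sqrt{t^2-\zeta^2}$, and so $-\xi\ge a+\zeta^2/(2t)$. Now apply $T(a+s)\le e^{-2as}T(a)$ for $s\ge0$, and $\mathbb E\,e^{-a\zeta^2/t}=(1+a/t)^{-1/2}$.

For (8), the event forces $|w_j|\ge b$. When $\xi\le0$ it also forces $|w_j|^2\ge t^2-M^2=b^2+2Mb$. Since the sign of $\xi$ is independent of $|w_j|$, (8) follows.

Choose $b=\sqrt{\tau^2+\log\kappa}$ and $a=2\tau-b$, where $\kappa=\pi$ if $M\le0.2$ and $\kappa=2.3$ otherwise. Regard $\tau\in[\sqrt{2\log6},3]$ as a continuous variable. On this range $0<a<3$, $b>2.1$, $0<b-\tau<0.29$ and $a'=2-\tau/b\ge1$. The bound
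$$e^{a^2}\int_a^\infty e^{-u^2}du\le\frac1{a+\sqrt{a^2+4/\pi}},\qquad a\ge0,$$
from [11, 7.1.13] gives $-T'(a)/T(a)\ge2a+0.2$ there. Hence
$$\frac d{d\tau}\log\big(e^{\tau^2}T(a)\big)\le2\tau-2aa'-0.2=\frac{4(b-\tau)^2}{b}-0.2<0.$$
So $\pi p^2T(a)$ is largest at $p=6$. The same holds for $(b+0.2)/(2\tau+0.2)$, whose derivative is negative because $\tau<b$.

- **If $M\le0.2$,** then (8) is at most $(\pi p^2)^{-1}$. At $p=6$ we have $a>1.61$ and $T(a)<0.0114$, so $\pi p^2T(a)<1.29$ throughout. The square root in (7) is below $0.772$, and $1.29\cdot0.772<1$.
- **If $M>0.2$,** then (8) is at most $(1+e^{-0.84})/(4.6p^2)<(\pi p^2)^{-1}$. At $p=6$ we have $a>1.68$ and $T(a)<0.0088$, so $\pi p^2T(a)<1$ throughout.

In both cases each index violates the threshold with probability at most $(\pi p^2)^{-1}$. Summing over the $p$ indices gives the claim. $\square$

### 3.2. Proof of Theorem 1 for $2\le p\le5$

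Failure requires a pair $i\in\Pi$, $j\notin\Pi$ with $u+|w_j|\ge2\tau$, where $u$ is the component of $w_i$ in the direction $-m_i$. Fix a pair. By joint Gaussianity, after multiplying $w_j$ by a fixed phase we may write
$$u=\rho\operatorname{Re}w_j+\sqrt{1-\rho^2}\,\chi,$$
where $0\le\rho\le1$ and $\chi\sim\mathcal N(0,\frac12)$ is independent of $w_j$.

Condition on the uniform phase $\theta$ of $w_j$, and put $c=\cos\theta$. The event says that $(|w_j|,\chi)$ lies in a half-plane $\mathcal H$ at distance $d=2\tau/s$ from the origin, where
$$s^2=(1+\rho c)^2+1-\rho^2=2+2\rho c-\rho^2(1-c^2).$$
The density of $|w_j|$ at $r$ is $2\sqrt\pi\,r_+$ times that of a variable $\xi\sim\mathcal N(0,\frac12)$, which we take independent of $\chi$. Since $\Pr((\xi,\chi)\in\mathcal H)=T(d)$, the conditional probability of the event is
$$2\sqrt\pi\,\mathbb E[\xi_+\mathbf 1_{\mathcal H}]\le2\sqrt\pi\,\big(\mathbb E(\xi-d)_++d\,T(d)\big)=e^{-d^2}.$$

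Next, $s^2\le4/(2-c_+)$:

- For $c\le0$, we have $s^2\le2$.
- For $0\le c\le\frac23$, maximizing over all real $\rho$ gives $s^2\le2+c^2/(1-c^2)\le4/(2-c)$.
- For $c\ge\frac23$, $s^2$ increases in $\rho\in[0,1]$, so $s^2\le(1+c)^2\le4/(2-c)$.

Thus $e^{-d^2}\le p^{-4}e^{\tau^2c_+}$. Averaging over $\theta$ and summing over pairs gives
$$P_e\le\lfloor p^2/4\rfloor\,p^{-4}\big(I_0(2\log p)+\tfrac12\big),$$
where $I_0(x)=\mathbb E\,e^{x\cos\theta}=\sum_{l\ge0}(x/2)^{2l}/(l!)^2$. For $p=2,3,4,5$, the value $I_0(2\log p)$ is below $1.6$, $2.7$, $4.1$, $5.9$ respectively. So $\pi pP_e$ is below $0.83$, $0.75$, $0.91$, $0.97$. $\square$

## 4. EXAMPLES

Let $\sigma=1$, and consider (3) with $\sqrt{2\log p}$ replaced by $h=\sqrt{\gamma\log p}$, where $0<\gamma<2$. The statement printed in [2] has $\gamma=1$.

### 4.1. No constant $\gamma<2$ suffices

Let $n=p$ be even and $0<\phi<\pi/4$. Let $X$ and $Y$ be block diagonal, with repeated blocks
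$$X_0=\begin{pmatrix}\sin\phi&\sin\phi\\ \cos\phi&-\cos\phi\end{pmatrix},\qquad Y_0=\begin{pmatrix}\cos\phi&\cos\phi\\ \sin\phi&-\sin\phi\end{pmatrix}.$$
Then $G=\alpha I$ with $\alpha=\sin2\phi$, and $\mu=0$. The signal $\beta=(2h/\alpha)(1,0,1,0,\dots)^T$ satisfies the modified condition.

As $\phi\to0$, the pair $(f_1,f_2)$ tends to $(2h+\eta_1,\eta_1)$, so $\Pr(|f_1|<|f_2|)\to T(h)$. The blocks are independent, and such a reversal in any block makes SObT fail. Hence
$$\liminf_{\phi\to0}P_e\ge1-(1-T(h))^{p/2}.\tag{9}$$
For $\gamma=1$ and $p=4$ we have $T(h)>0.047$, so the right side exceeds $0.09$, while $(4\pi)^{-1}<0.08$. For any $\gamma<2$ we have $T(h)=p^{-\gamma+o(1)}$, so $p$ times the right side of (9) tends to infinity.

Reading the noise as real with unit variance, or as having unit variance in each real component, replaces $T(h)$ by the larger $T(h/\sqrt2)$. Neither reading rescues the printed statement.

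### 4.2. The printed statement also fails when $n<p$

Let $\gamma=1$, $p=n+1$ and $X=Y=[\,I,\ n^{-1/2}\mathbf 1\,]$, so that $\alpha=1$ and $\mu=n^{-1/2}$. For large $n$, let the first $k=\lfloor n^{1/4}\rfloor$ entries of $\beta$ equal $2h/(1-2k\mu)=(2+o(1))h$, and let the rest vanish. The printed condition then holds with equality.

The outputs $f_1,\dots,f_n$ are independent. With probability tending to $1-e^{-1}$, one of them off the support exceeds $h$ in modulus. Each output on the support has modulus below $h$ with probability at least $e^{-(\beta_1-h+2)^2}=p^{-1-o(1)}$. This follows by integrating its density over the unit disc centered at $h-1$. Therefore $P_e\ge p^{-3/4-o(1)}$, which exceeds $(\pi p)^{-1}$ for large $p$.

## 5. CONCLUSIONS

The guarantee of Chi and Calderbank cannot be proved as printed. It holds for circular complex noise, with its stated probability, once the missing $\sqrt2$ is restored, and that constant cannot be reduced. For underdetermined systems, and for all systems with $p\ge86$, an off-center threshold reduces the proof to two scalar Gaussian tails and a union bound. For $p\le\min(n,85)$ the proof is complete but not short.
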